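# Vector Variational Principles; Simultaneous Asymptotic Efficiency and Scalar Stationarity

Claude

*Autonomous unpublished manuscript*

Let $F$ be a positively lower semicontinuous convex map from a Banach space into a Banach space $Y$ ordered by a closed convex pointed cone with interior points. We ask whether every sequence whose values approach the weakly infimal set of $F$ is close to a scalarly stationary sequence with the same property. This holds for all such maps if and only if $\dim Y\le 2$. For continuous Gâteaux differentiable maps, convex or not, it holds when $\dim Y\le2$ and the values are bounded, and when $\dim Y<\infty$ and the values converge to a minimal point of the closure of the image.

*Keywords:* Vector optimization, ε-efficiency, weakly infimal set, Pareto optimizing sequences, stationary sequences, Ekeland variational principle

## 1. Introduction

With several criteria, "almost efficient" and "almost stationary" can exclude each other. Put $\tau=\exp(x_1^2-x_2)$ and $r=\sqrt{1+x_1^2}$, and consider the map $F:\mathbb R^2\to\mathbb R^3$ with smooth convex components

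$$F(x_1,x_2)=(\tau,\ \tau r-x_1,\ \tau/r)+\exp(-x_1)\,(1,1,1).\tag{1}$$

Its weakly infimal set is the line $\{1\}\times\mathbb R\times\{0\}$. Whenever $F(x^k)$ approaches this line, the derivatives of the components with respect to $x_1$ tend to $+\infty$, $+\infty$ and $2$. So no convex combinations of the gradients tend to zero (see Example 5.3).

For one criterion, Ekeland's principle [9] rules this out (see [7]).

**Theorem 1.1.** *A minimizing sequence $(a_k)$ of a $C^1$ function $f$ bounded from below admits a minimizing sequence $(b_k)$ with $\|a_k-b_k\|\to0$ and $f'(b_k)\to0$.*

Following [3, 4], Bolintinéanu [5] looked for a vector version. Minimizing sequences become *asymptotically weakly Pareto optimizing* (a.w.p.) sequences, whose values approach the weakly infimal set $\mathrm{INF}_w(F)$. Stationary sequences become *weakly scalarly stationary* (w.s.s.) ones. Theorem 3.6 of [5] finds a w.s.s. sequence $(b_k)$ close to any *correct* a.w.p. sequence, for convex or differentiable, positively weakly lower semicontinuous maps on a reflexive space. It does not show that $(b_k)$ is a.w.p. As noted in [5, Remark 3.7], this was available only for uniformly continuous maps and for asymptotically well behaved convex maps. Neither assumption is needed in Theorem 1.1.

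Our purpose is to recover the missing conclusion and to find the limits of its validity. Below, $C$ is the ordering cone of $Y$. A map is *regular* if it is positively lower semicontinuous and either $C$-convex, or Gâteaux differentiable and positively continuous on an open domain. Section 2 gives the definitions.

**Theorem 1.2.** *Let $X$ be a Banach space, $F:X\to Y\cup\{+\infty_C\}$ a regular map and $(a_k)$ an a.w.p. sequence. There is a sequence $(b_k)$ such that*

(i) $\|a_k-b_k\|\to0$,

(ii) *$(b_k)$ is w.s.s.,*

(iii) $F(b_k)\le_C F(a_k)$,

(iv) *$(b_k)$ is a.w.p. in each of the following cases:*

- (a) *$\dim Y\le2$ and the level sets of $F$ are convex, for instance $F$ is $C$-convex. Here $(b_k)$ is even correct a.w.p.*
- (b) *$(F(a_k))$ is relatively compact, and $F$ is uniformly continuous modulo a subspace of dimension at most $2$ which meets $\operatorname{int}C$. The second condition is automatic if $\dim Y\le2$.*
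- (c) *$(F(a_k))$ is relatively compact, $F$ is uniformly continuous modulo a finite dimensional subspace (automatic if $\dim Y<\infty$), and for each cluster point $y$ of $(F(a_k))$ the connected component of $y$ in $\mathrm{INF}_w(F)\cap(y-C)$ is bounded.*

The bound $2$ in (a) and (b) cannot be raised for any cone. Whenever $\dim Y\ge3$, there is a smooth $C$-convex map on $\mathbb R^2$ which has a.w.p. sequences, none of them w.s.s. (Theorem 5.2). The compactness hypothesis cannot be removed from (b) or (c) (Examples 5.4 and 5.5).

Conclusions (i)–(iii) remove reflexivity, weak semicontinuity and correctness from [5, Theorem 3.6]. Their proof, in Section 3, uses familiar methods. The main new results are conclusion (iv), proved in Section 4, and the counterexamples of Section 5.

## 2. Preliminaries

### 2.1. The weakly infimal set

Let $Y\ne\{0\}$ be a real Banach space and $C\subset Y$ a closed convex pointed cone with nonempty interior. We write $y\le_C z$ for $z-y\in C$ and $y<_Cz$ for $z-y\in\operatorname{int}C$. Closed unit balls are denoted by $B$, the positive dual cone by $C^+$, and $\Lambda=\{\lambda\in C^+\mid\|\lambda\|=1\}$. Fix $e\in Y$ with $e+B\subset C$. Then

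$$\|z\|\le r\ \Longrightarrow\ -re\le_Cz\le_Cre.\tag{2}$$

For $T\subset Y$ put

$$N(T)=Y\setminus(T+\operatorname{int}C),\qquad \mathrm{INF}_wT=\bar T\cap N(T).$$

Both sets are closed. Since $\bar T+\operatorname{int}C=T+\operatorname{int}C$, no point of $N(T)$ is strictly dominated by a point of $\bar T$. Also $N(T)-C\subset N(T)$, whence

$$y\in N(T),\quad z\in\bar T,\quad z\le_Cy\ \Longrightarrow\ z\in\mathrm{INF}_wT.\tag{3}$$

### 2.2. Maps with extended values

Except in Section 3.1, $X$ is an arbitrary real Banach space. Let $F:X\to Y\cup\{+\infty_C\}$, where $+\infty_C$ is an added greatest element. We always assume that $\operatorname{dom}F=F^{-1}(Y)$ is nonempty, and we set

$$T=F(\operatorname{dom}F),\qquad N=N(T),\qquad \mathrm{INF}_w(F)=\mathrm{INF}_wT.$$

For $\lambda\in\Lambda$, let $F_\lambda=\lambda\circ F$, with value $+\infty$ outside $\operatorname{dom}F$.

The map $F$ is *$C$-semicontinuous* if its level sets $L(F;\alpha)=\{x\mid F(x)\le_C\alpha\}$, $\alpha\in Y$, are closed. It is *positively l.s.c.* if every $F_\lambda$ is lower semicontinuous, which implies $C$-semicontinuity. It is *$C$-convex* if it satisfies the convexity inequality for $\le_C$, or equivalently if every $F_\lambda$ is convex.

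**Definition 2.1.** A positively l.s.c. map $F$ is *admissible* if it is $C$-convex, or if $\operatorname{dom}F$ is open and $F$ is Gâteaux differentiable on it. It is *regular* if, in the second case, every $F_\lambda$ is also continuous on $\operatorname{dom}F$. The symbol $\partial F_\lambda(x)$ denotes the convex subdifferential in the first case and $\{F_\lambda'(x)\}$ in the second.

**Definition 2.2.** Let $W$ be a subspace of $Y$. The map $F$ is *uniformly continuous modulo $W$* if for each $\varepsilon>0$ there is $\delta>0$ such that $\mathrm d(F(x)-F(x'),W)\le\varepsilon$ whenever $x,x'\in\operatorname{dom}F$ and $\|x-x'\|\le\delta$.

**Remark 2.3.** For $W=\{0\}$ this is uniform continuity, and for $W=Y$ it is no restriction. If $C=\mathbb R^m_+$ and all the criteria but one are uniformly continuous, then $F$ is uniformly continuous modulo a subspace of dimension at most $2$ containing $(1,\dots,1)$.

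**Lemma 2.4.** *Let $F$ be regular and let $W\subset Y$ be a finite dimensional subspace. There is a continuous linear projection $P$ of $Y$ onto $W$ such that $P(F(S))$ is connected for every convex $S\subset\operatorname{dom}F$. If $F$ is not $C$-convex, this holds for every connected $S\subset\operatorname{dom}F$.*

**Proof.** As $C$ is closed and pointed, $\Lambda$ separates the points of $Y$. Choose $\lambda_1,\dots,\lambda_n\in\Lambda$ whose restrictions form a basis of $W^*$. Let $w_1,\dots,w_n\in W$ be the dual basis and put $Pz=\sum_i\langle\lambda_i,z\rangle w_i$.

If $F$ is not $C$-convex, $P\circ F$ is continuous on $\operatorname{dom}F$ by regularity. If $F$ is $C$-convex, $P\circ F$ is continuous on each segment in $\operatorname{dom}F$, because a finite convex l.s.c. function on a compact interval is continuous. □

### 2.3. Approximate efficiency and stationarity

The following notions come from [5].

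**Definition 2.5.** A point $a\in\operatorname{dom}F$ is *$\varepsilon$-weakly efficient* if $F(a)-v\in\mathrm{INF}_w(F)$ for some $v\in\varepsilon B$. It is *$\varepsilon$-correct weakly efficient* if one can take $v\in C\cap\varepsilon B$.

**Definition 2.6.** A sequence $(x_k)$ in $\operatorname{dom}F$ is

1. *a.w.p.* if $\mathrm d(F(x_k),\mathrm{INF}_w(F))\to0$;
2. *correct a.w.p.* (c.a.w.p.) if $x_k$ is $\varepsilon_k$-correct weakly efficient, with $\varepsilon_k\to0$;
3. *w.s.s.* if there are $\lambda_k\in\Lambda$ and $\xi_k\in\partial F_{\lambda_k}(x_k)$ with $\|\xi_k\|\to0$.

Two sequences are *close* if their difference tends to $0$ in norm.

**Remark 2.7.** In [5], a sequence with $F(x_k)\to-\infty_C$ is also called a.w.p. We leave this case out, since a nonzero linear function has such sequences and no stationary sequence.

## 3. A w.s.s. sequence exists near every a.w.p. sequence

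### 3.1. A variational principle with an arbitrary direction

Here $(X,\mathrm d)$ is a complete metric space. The vector $v$ below need not belong to $C$.

**Theorem 3.1.** *Let $F$ be $C$-semicontinuous, $a\in\operatorname{dom}F$ and $\gamma>0$. Let $v\in Y$ satisfy $F(a)-v\in N$. Then there are $b\in\operatorname{dom}F$ and $t\in[0,\gamma[$ such that*

(i) $\mathrm d(a,b)\le t$,

(ii) $F(b)\le_CF(a)-\frac t\gamma v$,

(iii) *no pair $(x,s)$ with $\mathrm d(x,b)\le s\le\gamma-t$ satisfies $F(x)+\frac s\gamma v<_CF(b)$.*

**Proof.** On $\operatorname{dom}F\times[0,\gamma]$ put $H(x,r)=F(x)+\frac r\gamma v$, and define

$$(x',r')\prec(x,r)\iff \mathrm d(x,x')\le r'-r\ \text{ and }\ H(x',r')<_CH(x,r).$$

This relation is transitive, and it forces $r'>r$. Start from $p_0=(a,0)$. Given $p_n=(x_n,r_n)$, stop if there is no $p\prec p_n$. Otherwise put $\sigma_n=\sup\{r-r_n\mid(x,r)\prec p_n\}$ and choose $p_{n+1}\prec p_n$ with $r_{n+1}-r_n\ge\sigma_n/2$.

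Suppose the process does not stop. Then $r_n$ increases to some $t\le\gamma$, $\sigma_n\to0$, and $x_n$ converges to some $b$ with $\mathrm d(b,x_n)\le t-r_n$. Fix $n$ and $\eta>0$. By (2), for large $m$,

$$F(x_m)\le_CH(p_{n+1})-\tfrac{r_m}\gamma v\le_CH(p_{n+1})-\tfrac t\gamma v+\eta e.$$

Level sets are closed, so $F(b)$ satisfies the last bound. Letting $\eta\to0$ gives $H(b,t)\le_CH(p_{n+1})<_CH(p_n)$. Thus $(b,t)\prec p_n$ for all $n$. If $(x,r)\prec(b,t)$, then $0<r-t\le\sigma_n$ for all $n$, which is impossible.

In both cases we obtain $(b,t)$ such that no $p$ satisfies $p\prec(b,t)$, and either $(b,t)=p_0$ or $(b,t)\prec p_0$. This gives (i)–(iii). Finally, $t=\gamma$ would give $F(b)<_CF(a)-v$, contrary to the hypothesis. □

**Corollary 3.2.** *If moreover $v\in C$, then $F(b)\le_CF(a)-\frac{\mathrm d(a,b)}\gamma v$, and no $x\in X$ satisfies $F(x)+\frac{\mathrm d(x,b)}\gamma v<_CF(b)$.*

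**Proof.** The first claim follows from (i) and (ii). Suppose $x$ satisfies the strict inequality, and put $s=\mathrm d(x,b)$. Then $s>\gamma-t$ by (iii). Hence $F(x)<_CF(a)-\frac{t+s}\gamma v\le_CF(a)-v$, a contradiction. □

This contains [5, Theorem 3.3].

### 3.2. Scalar stationarity on a connected piece of the level set

Let $X$ be a Banach space again. Denote by $S(a,\gamma)$ the connected component of $a$ in $(a+\gamma B)\cap L(F;F(a))$. For admissible $F$ this set is closed. For $C$-convex $F$ it is the whole intersection, and is convex.

**Theorem 3.3.** *Let $F$ be admissible, $a\in\operatorname{dom}F$, $\gamma>0$ and $F(a)-v\in N$. There are $b\in\operatorname{dom}F$, $\lambda\in\Lambda$ and $\xi\in\partial F_\lambda(b)$ with*

$$\|b-a\|<\gamma,\qquad\|\xi\|\le\frac{\langle\lambda,v\rangle}\gamma\le\frac{\|v\|}\gamma.$$

*If $v\in C$, one can take $b\in S(a,\gamma)$.*

**Proof.** Suppose first that $F$ is $C$-convex, and take $(b,t)$ from Theorem 3.1. If $v\in C$, then $b\in S(a,\gamma)$ by (i) and (ii) of that theorem. By (iii), the convex set

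$$\{F(x)-F(b)+\tfrac s\gamma v+c\mid x\in\operatorname{dom}F,\ \|x-b\|\le s\le\gamma-t,\ c\in C\}$$

misses $-\operatorname{int}C$. By separation, some $\lambda\in\Lambda$ is nonnegative on it. Taking $x=b$ and $c=0$ gives $\langle\lambda,v\rangle\ge0$. Taking $s=\|x-b\|$ and $c=0$ shows that $b$ is a local minimizer of the convex function $F_\lambda+\gamma^{-1}\langle\lambda,v\rangle\|\cdot-b\|$. The subdifferential sum rule provides $\xi$.

Now let $F$ be differentiable and not $C$-convex. Apply Theorem 3.1 to the restriction of $F$ to $S(a,\gamma)$ if $v\in C$, and to $F$ itself otherwise. We claim that $F'(b)B+v/\gamma$ misses $-\operatorname{int}C$. If not, there are $h\in B$ and $s_0\in\,]0,\gamma-t]$ such that

$$F(b+sh)+\tfrac s\gamma v<_CF(b)\qquad(0<s\le s_0).$$

When $v\in C$, the segment $[b,b+s_0h]$ then lies in $(a+\gamma B)\cap L(F;F(a))$ and contains $b$, so it lies in $S(a,\gamma)$. In both cases Theorem 3.1(iii) is contradicted.

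Separation now gives $\lambda\in\Lambda$ with $F'_\lambda(b)h+\langle\lambda,v\rangle/\gamma\ge0$ for all $h\in B$. Take $\xi=F'_\lambda(b)$. □

**Corollary 3.4.** *Let $F$ be admissible and $(a_k)$ a.w.p. There are $\gamma_k\to0$ and a w.s.s. sequence $(b_k)$ with $b_k\in S_k:=S(a_k,\gamma_k)$. In particular, conclusions* (i)–(iii) *of Theorem 1.2 hold.*

**Proof.** Choose $y_k\in\mathrm{INF}_w(F)$ and positive $\varepsilon_k\to0$ with $\|F(a_k)-y_k\|\le\varepsilon_k$. By (2),

$$F(a_k)-\varepsilon_ke\le_Cy_k,\tag{4}$$

so the left side belongs to $N$. Apply Theorem 3.3 with $v=\varepsilon_ke$ and $\gamma_k=\sqrt{\varepsilon_k}$. □

**Remark 3.5.** Theorem 3.3 gives the bound $\varepsilon/\gamma$ for every $\varepsilon$-weakly efficient point $a$. In [5], this bound requires a correct point and a reflexive space; for general points the bound there is $4\varepsilon/\gamma$, in finite dimension. The function $\varepsilon\max(0,1-x/\gamma)$ on $\mathbb R$, with $a=0$, shows that the constant $1$ is optimal.

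**Remark 3.6.** The proof of Theorem 3.1 is the ordering argument of [6, 8]. For $v\in C$, the result belongs to the well developed family of vector Ekeland principles [1, 2, 10, 15, 16]. Approximate Kuhn–Tucker conditions are derived from such a principle in [11], for instance. These principles bound the new value from above, which does not keep it near $\mathrm{INF}_w(F)$. For that we shall use the connectedness of $S_k$.

## 4. The w.s.s. sequence can be kept a.w.p.

In this section $F$ is regular, and $a_k$, $b_k$, $S_k$, $y_k$, $\varepsilon_k$ are as in Corollary 3.4 and its proof.

### 4.1. Two criteria and convex level sets

**Lemma 4.1.** *Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Let $T\subset Y$ be such that $T\cap(\alpha-C)$ is connected for every $\alpha\in Y$. Suppose that $y\in\mathrm{INF}_wT$, $z\in T$, $\varepsilon>0$ and $z\le_Cy+\varepsilon e$. Then some $y'\in\mathrm{INF}_wT$ satisfies $0\le_Cz-y'\le_C\varepsilon e$.*

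**Proof.** We have $z-\varepsilon e\in N(T)$. Let $t$ be the least number in $[0,\varepsilon]$ such that $p=z-te\in N(T)$. By (3), it suffices to find $y'\in\bar T$ with

$$z-\varepsilon e\le_Cy'\le_Cp.$$

If $t=0$, take $y'=z$. Otherwise, for large $n$ there is $q^n\in T$ with $q^n\le_Cp+e/n$. Since $p\in N(T)$, some coordinate of $q^n$ is at least the corresponding coordinate of $p$. After passing to a subsequence and possibly exchanging the coordinates, we may assume

$$q^n_2\to p_2,\qquad q^n_1\to q\in[-\infty,p_1].$$

Put $r=z_1-\varepsilon$, so that $r\le y_1$ and $r\le p_1$. If $q\ge r$, take $y'=(q,p_2)$.

Suppose $q<r$. For large $n$ we have $q_1^n<y_1$, hence $q_2^n\ge y_2$ because $y\in N(T)$. Therefore $z_2-\varepsilon\le y_2\le p_2$. If $r=y_1$, take $y'=y$.

There remains the case $q<r<y_1$. Choose $y^n\in T$ with $y^n\to y$, and let $\alpha^n$ be the coordinatewise maximum of $q^n$ and $y^n$. The connected set $T\cap(\alpha^n-C)$ contains $q^n$ and $y^n$. For large $n$ it therefore contains a point $u^n$ with $u^n_1=r$. Since $r<y_1$ and $y\in N(T)$, we have $y_2\le u_2^n\le\alpha_2^n$, and $\alpha^n_2\to p_2$. Any cluster point of $(u^n)$ serves as $y'$. □

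We obtain a two-criteria principle with the same constants as in the scalar case.

**Theorem 4.2.** *Let $Y=\mathbb R^2$ with the maximum norm and $C=\mathbb R^2_+$. Let $F$ be regular with convex level sets. For every $\varepsilon$-weakly efficient point $a$, with $\varepsilon>0$, and every $\gamma>0$, there is $b$ such that*

(i) *$\|b-a\|<\gamma$ and $F(b)\le_CF(a)$,*

(ii) *$b$ is $\varepsilon$-correct weakly efficient,*

(iii) *$\mathrm d(0,\partial F_\lambda(b))\le\varepsilon/\gamma$ for some $\lambda\in\Lambda$.*

**Proof.** Let $e=(1,1)$ and choose $y\in\mathrm{INF}_w(F)$ with $F(a)\le_Cy+\varepsilon e$. Theorem 3.3 with $v=\varepsilon e$ gives (i) and (iii). The sets $T\cap(\alpha-C)=F(L(F;\alpha))$ are connected, by Lemma 2.4 with $W=Y$. Lemma 4.1 with $z=F(b)$ gives (ii). □

**Proof of Theorem 1.2(iv), case (a).** If $\dim Y=1$, the value $F(b_k)$ lies between the infimum of $F$ and $F(a_k)$, and the claim is clear.

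If $\dim Y=2$, the cone $C$ is generated by a basis $c_1,c_2$, which we scale so that $e=c_1+c_2$. In this basis Lemma 4.1 applies to $T$, as above. By (4), $F(b_k)\le_Cy_k+\varepsilon_ke$. Hence there are $y'_k\in\mathrm{INF}_w(F)$ with $0\le_CF(b_k)-y'_k\le_C\varepsilon_ke$, and $(b_k)$ is c.a.w.p. □

### 4.2. Sequences with relatively compact values

Let $F$ be uniformly continuous modulo a finite dimensional subspace $W$, and let $P$ be the projection of Lemma 2.4. Suppose for the moment that $F(a_k)\to y$. Then $y\in\mathrm{INF}_w(F)$. Put

$$A_k=P(F(S_k)-y),\qquad K=\{w\in W\cap(-C)\mid y+w\in\mathrm{INF}_w(F)\},$$

$$\delta_k=\|F(a_k)-y\|+\sup_{x\in S_k}\|(I-P)(F(x)-y)\|.$$

The set $K$ is closed and contains $0$.

**Lemma 4.3.** *With this notation:*

(i) *$A_k$ is connected, $\mathrm d(0,A_k)\to0$ and $\delta_k\to0$.*

(ii) *Every cluster point of a sequence $w^k\in A_k$ belongs to $K$.*

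(iii) *If the component of $0$ in $K$ is bounded, then $\bigcup_{k\ge k_0}A_k$ is bounded for some $k_0$.*

**Proof.** (i) Connectedness follows from Lemma 2.4, and $A_k$ contains $P(F(a_k)-y)$, which tends to $0$. For $x\in S_k$,

$$\|(I-P)(F(x)-y)\|\le\|I-P\|\,\big(\mathrm d(F(x)-F(a_k),W)+\|F(a_k)-y\|\big).$$

The right side tends to $0$ uniformly in $x\in S_k$, because $S_k\subset a_k+\gamma_kB$.

(ii) Write $w^k=P(F(x_k)-y)$ with $x_k\in S_k$, and let $w^k\to w$ along a subsequence. By (i), $F(x_k)\to y+w$ along it. Since $F(x_k)\le_CF(a_k)$, we get $y+w\le_Cy$. Now use (3).

(iii) Choose $R$ such that the component of $0$ in $K$ lies in $\{\|w\|<R\}$. It is then also the component of $0$ in the compact set $K_R=K\cap RB$. In a compact metric space, the component of a point is the intersection of the open and closed sets containing that point [14, Theorem 6.1.23]. Hence there is a set $V\ni0$, open and closed in $K_R$, which misses the sphere $\|w\|=R$.

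The set $V$ is compact and $K\setminus V$ is closed. For small $\rho>0$, the compact set $\Sigma=\{w\in W\mid\mathrm d(w,V)=\rho\}$ therefore misses $K$. By (ii), $A_k\cap\Sigma=\emptyset$ for large $k$. By (i), $A_k$ is then contained in $\{w\mid\mathrm d(w,V)<\rho\}$ for large $k$. □

**Proof of Theorem 1.2(iv), cases (b) and (c).** Suppose that $(b_k)$ is not a.w.p. Passing to a subsequence, we may assume that $F(a_k)\to y$ and

$$\inf_k\mathrm d(F(b_k),\mathrm{INF}_w(F))>0.\tag{5}$$

Let $W$ be the subspace in the hypothesis and put $w^k=P(F(b_k)-y)\in A_k$. Then $\|F(b_k)-y-w^k\|\le\delta_k$. By Lemma 4.3(ii) and (5), the sequence $(w^k)$ has no cluster point. So $\|w^k\|\to\infty$.

In case (c), this contradicts Lemma 4.3(iii).

In case (b) with $\dim W=1$, every nonzero element of $W\cap(-C)$ lies in $-\operatorname{int}C$. Hence $K=\{0\}$, and the same contradiction follows.

Consider case (b) with $\dim W=2$. Choose $e'\in W$ with $e'+B\subset C$, so that (2) holds for $e'$. The cone $C\cap W$ is generated by a basis $c_1,c_2$ of $W$, scaled so that $e'=c_1+c_2$. Write $w=w_1c_1+w_2c_2$. For $x\in S_k$ and $w=P(F(x)-y)$ we have

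$$w\le_CF(x)-y+\delta_ke'\le_C2\delta_ke',\qquad F(x)\le_Cy+w+\delta_ke'.$$

The first relation gives $\max(w_1,w_2)\le2\delta_k$. Since $y\in N$, the second gives $w+\delta_ke'\notin-\operatorname{int}C$, so $\max(w_1,w_2)\ge-\delta_k$. Therefore

$$|\max(w_1,w_2)|\le2\delta_k\qquad(w\in A_k).\tag{6}$$

After a further extraction and possibly an exchange of $c_1$ and $c_2$, we have $w_1^k\to-\infty$ and $|w_2^k|\le2\delta_k$.

Fix $r>0$. The connected set $A_k$ contains $w^k$ and a point tending to $0$. For large $k$ it thus contains a point with first coordinate $-r$. By (6), the second coordinate of this point tends to $0$. Lemma 4.3(ii) yields $y-rc_1\in\mathrm{INF}_w(F)$.

As $r>0$ was arbitrary, $y+w_1^kc_1\in\mathrm{INF}_w(F)$ for large $k$. Consequently

$$\mathrm d(F(b_k),\mathrm{INF}_w(F))\le\delta_k+2\delta_k\|c_2\|\to0,$$

contrary to (5). □

**Corollary 4.4.** *Let $\dim Y<\infty$ and let $F$ be regular. Let $y$ be a minimal point of $\bar T$, that is, $\bar T\cap(y-C)=\{y\}$. Every sequence $(a_k)$ with $F(a_k)\to y$ is close to a w.s.s. sequence $(b_k)$ with $F(b_k)\le_CF(a_k)$ and $F(b_k)\to y$.*

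**Proof.** We have $y\in\mathrm{INF}_w(F)$, so $(a_k)$ is a.w.p. Take $W=Y$. Then $K=\{0\}$, and by Lemma 4.3 the sequence $F(b_k)-y$ is bounded with $0$ as its only cluster point. □

## 5. With three criteria no a.w.p. sequence need be w.s.s.

### 5.1. A convex counterexample for every cone

Let $\dim Y\ge3$, and let $W$ be any three dimensional subspace which meets $\operatorname{int}C$.

**Lemma 5.1.** *There is a basis $c,v,u$ of $W$, with $c\in C$ and $u\in\operatorname{int}C$, such that*

(i) *the $u$-coordinate $\mu$ is positive on $W\cap\operatorname{int}C$;*

(ii) *for each $\eta>0$, one has $tc+v+\eta u\in\operatorname{int}C$ for all large $t$.*

**Proof.** The interior of $C\cap W$ in $W$ is $C_0=W\cap\operatorname{int}C$. Let $c\ne0$ be a boundary point of $C\cap W$ in $W$, and put $D=C_0+\mathbb Rc$. This is an open convex cone in $W$. It misses $\mathbb Rc$, because $C$ is pointed and $c\notin C_0$. In particular $D\cap(-D)=\emptyset$.

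Since $W\setminus\mathbb Rc$ is connected, $D$ has a boundary point $v\notin\mathbb Rc$. Separating $v$ from $D$ gives a linear form $\mu$ on $W$ which is positive on $D$ and vanishes at $v$. It vanishes at $c$ because $D+\mathbb Rc=D$. Choose $u\in C_0$ with $\mu(u)=1$. Then $c,v,u$ is a basis and (i) holds.

For $\eta>0$ we have $v+\eta u\in\bar D+D\subset D$. So $tc+v+\eta u\in C_0$ for one value of $t$, and hence for all larger values. □

**Theorem 5.2.** *There is a $C$-convex map $F:\mathbb R^2\to W$ of class $C^\infty$ such that*

(i) *$\mathrm{INF}_w(F)$ is a line through $0$;*

(ii) *some c.a.w.p. sequence $(a_k)$ satisfies $F(a_k)\to0$;*

(iii) *every a.w.p. sequence $(x_k)$ satisfies $\inf_{\lambda\in\Lambda}\|F'_\lambda(x_k)\|\ge1$ for all large $k$.*

**Proof.** Take $c,v,u,\mu$ from Lemma 5.1. The function

$$\rho(t)=\inf\{\eta\mid tc+v+\eta u\in C\}$$

is finite, nonnegative and convex, hence continuous, and $\rho(t)\to0$ as $t\to+\infty$. Choose a $C^\infty$ function $\eta$ with $\rho(t)<\eta(t)<\rho(t)+\exp(-t)$, and put

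$$g(t)=tc+v+\eta(t)u\in\operatorname{int}C,\qquad z(t)=-tc-v+\exp(-t)u.$$

The function $m(t)=\mathrm d(g(t),Y\setminus C)$ is positive and continuous, and $\langle\lambda,g(t)\rangle\ge m(t)$ for all $\lambda\in\Lambda$. Choose a $C^\infty$ function $M$ such that

$$M''\ge\frac{\|g''\|}m+\frac{\|g'\|^2}{m^2}\ \text{ on }\mathbb R,\qquad M'\ge\frac{\|g'\|+2\|z'\|+2}m\ \text{ on }\mathbb R_+.\tag{7}$$

To do so, take smooth majorants $q_1,q_2$ of the two right sides and a smooth $q\ge\max(q_1,|q_2'|)$, and let $M'(t)=q_2(0)+\int_0^tq$.

With $\tau=\exp(M(t)-s)$, define

$$F(t,s)=z(t)+\tau g(t)=(\tau-1)t\,c+(\tau-1)\,v+\big(\exp(-t)+\tau\eta(t)\big)u.\tag{8}$$

For fixed $t$, the number $\tau$ ranges over $]0,+\infty[$.

*Convexity.* For $\lambda\in\Lambda$,

$$F_\lambda(t,s)=\langle\lambda,z(t)\rangle+\exp\big(M(t)+\ln\langle\lambda,g(t)\rangle-s\big).$$

The first term is convex. The exponent in the second is convex by the first inequality in (7). So $F$ is $C$-convex.

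*Proof of* (i). We show that $\mathrm{INF}_w(F)=\mathbb Rc$. Since $\mu\circ F>0$, Lemma 5.1(i) gives $\mathbb Rc\subset N$. Taking $\tau=1+r/t$ and letting $t\to+\infty$ in (8) gives $rc\in\bar T$ for every real $r$. Thus $\mathbb Rc\subset\mathrm{INF}_w(F)$.

Conversely, let $y=\alpha c+\beta v+\delta u\in\bar T$. By (8), $\beta\ge-1$ and $\delta\ge0$. If $\delta>0$, then

$$y-z(t)=(\alpha+t)c+(\beta+1)v+(\delta-\exp(-t))u\in\operatorname{int}C$$

for large $t$. This is immediate for $\beta=-1$, and follows from Lemma 5.1(ii) for $\beta>-1$. Letting $\tau\to0$ shows that $z(t)\in\bar T$, so $y\notin N$.

If $\delta=0$, write $y=\lim F(t_k,s_k)$. Then $t_k\to+\infty$ and $(\tau_k-1)t_k\to\alpha$. Hence $\tau_k\to1$ and $y\in\mathbb Rc$.

*Proof of* (ii). For $a_k=(k,M(k))$ we have $F(a_k)=(\exp(-k)+\eta(k))u\in C$, and this tends to $0\in\mathrm{INF}_w(F)$.

*Proof of* (iii). Let $x_k=(t_k,s_k)$ be a.w.p. By (i), the $v$- and $u$-coordinates in (8) tend to $0$. So $\tau_k\to1$ and $t_k\to+\infty$. But for $t\ge0$, $\tau\ge1/2$ and any $\lambda\in\Lambda$, the second inequality in (7) gives

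$$\frac{\partial F_\lambda}{\partial t}=\langle\lambda,z'+\tau(g'+M'g)\rangle\ge-\|z'\|+\tau(M'm-\|g'\|)\ge1.\qquad\square$$

This map is uniformly continuous modulo $W$. It shows that the bound on the dimension in (a) and (b) is sharp, and that the condition on components in (c) cannot be omitted.

### 5.2. Examples for the usual order

In these examples $Y=\mathbb R^m$ carries the maximum norm, $C=\mathbb R^m_+$, and $F=(f_1,\dots,f_m)$. Thus $\Lambda$ is the unit simplex.

**Example 5.3.** Consider the map (1). Its components are convex, since $\tau r^{\pm1}=\exp(x_1^2\pm\ln r-x_2)$ and $|(\ln r)''|\le1$.

Every $y\in\bar T$ has $y_1>0$, because $f_1\to0$ forces $f_2\to-\infty$. If also $y_3>0$, then $y$ is strictly dominated by $(0,-x_1,0)+\exp(-x_1)(1,1,1)\in\bar T$ for large $x_1$. A limit of values with $y_3=0$ requires $x_1\to+\infty$ with $\tau r-x_1$ bounded, so $\tau\to1$. Every point $(1,s,0)$ is such a limit: take $\tau=(x_1+s)/r$. Since $f_3>0$, we get $\mathrm{INF}_w(F)=\{1\}\times\mathbb R\times\{0\}$.

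Along an a.w.p. sequence, $x_1\to+\infty$ and $\tau\to1$. Differentiating (1) gives the limits $+\infty$, $+\infty$, $2$ stated in the introduction.

**Example 5.4.** With two criteria, convexity of the level sets and boundedness of the values cannot both be dropped. On $X=\mathbb R$ put $r(x)=1+x^2$, $\theta(x)=\tanh(r(x)\sin\pi x)$ and

$$F(x)=\Big(2x+\theta(x),\ \frac{(2+\theta(x))\cos^2\pi x}{r(x)}\Big).$$

The set $T$ is closed. The function $f_2$ is nonnegative and vanishes exactly at the points $j+\frac12$, $j\in\mathbb Z$, where

$$f_1(j+\tfrac12)=2j+1+(-1)^j\tanh r(j+\tfrac12).$$

These numbers tend to $-\infty$ as $j\to-\infty$, so $\mathrm{INF}_w(F)=\{F(j+\frac12)\mid j\in\mathbb Z\}$. Their distance to $4\mathbb Z+2$ tends to $0$ as $|j|\to\infty$.

The sequence $a_k=2k+1$ is c.a.w.p., since $F(a_k)-F(2k+\frac12)$ belongs to $C$ and tends to $0$. Let $(b_k)$ be an a.w.p. sequence close to it. From $f_1(b_k)=4k+2+\theta(b_k)+o(1)$ and $|\theta|<1$ we get $\theta(b_k)\to0$. Now

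$$\theta'=(1-\theta^2)(\pi r\cos\pi x+r'\sin\pi x),$$

so $\theta'(b_k)/r(b_k)\to-\pi$. Hence $f_1'(b_k)\to-\infty$ and $f_2'(b_k)\to-\pi$, and $(b_k)$ is not w.s.s.

**Example 5.5.** Compactness cannot be dropped from (b) or (c), even for convex maps bounded from below. In the Euclidean space $X=\mathbb R^3$, write $x=(t,s,w)$ and let $Q=\{x\mid w\ge t^2\}$. Define

$$F(x)=\Big((t+s)_++(t^2-w)_+,\ \ t_+,\ \ \sqrt{t^2+s^2}-t+\mathrm d(x,Q)\Big).$$

The components are convex, and $f_2,f_3$ are Lipschitz, so Remark 2.3 applies. Since $0\in T\subset C$, we have $\mathrm{INF}_w(F)=\bar T\setminus\operatorname{int}C$, and all the sets $\mathrm{INF}_w(F)\cap(y-C)$ are bounded.

Suppose $F(x_n)\to y$ with $y_3=0$. Then $(t_n)$ is bounded, $s_n\to0$ and $(t_n^2-w_n)_+\to0$, so $y_1=y_2$. Thus every point of $\mathrm{INF}_w(F)$ satisfies $y_1=0$, $y_2=0$ or $y_1=y_2$. Also $(k,k,0)=F(k,0,k^2)\in\mathrm{INF}_w(F)$.

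Let $a_k=(k,-1,k^2-1)$. Since $\mathrm d(a_k,Q)\le k-\sqrt{k^2-1}$, we have $F(a_k)=(k,k,o(1))$, and $(a_k)$ is c.a.w.p. Let $(b_k)$ be close to $(a_k)$.

For large $k$ with $b_k\notin Q$, the map $F$ is differentiable at $b_k$. The gradient of $\mathrm d(\cdot,Q)$ there is $(2p,0,-1)/\sqrt{1+4p^2}$, where $p=k+o(1)$ is the first coordinate of the projection of $b_k$ on $Q$. Along such indices, the $t$-derivatives of $f_1,f_2,f_3$ tend to $+\infty$, $1$, $1$.

Hence, if $(b_k)$ is w.s.s., then $b_k\in Q$ for large $k$. In that case $F(b_k)=(k-1,k,0)+o(1)$, whose distance to $\mathrm{INF}_w(F)$ is at least $\frac12-o(1)$.

### 5.3. The role of the dimension

**Corollary 5.6.** *For a given ordered space $(Y,C)$, the following are equivalent:*

(i) $\dim Y\le2$.

(ii) *For every positively l.s.c. $C$-convex map on a Banach space, every a.w.p. sequence is close to one which is both a.w.p. and w.s.s.*

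(iii) *For every regular map on a Banach space, every a.w.p. sequence with relatively compact values is close to one which is both a.w.p. and w.s.s.*

(iv) *Every $C$-convex map $F:\mathbb R^2\to Y$ of class $C^\infty$ with $\mathrm{INF}_w(F)\neq\emptyset$ has at least one sequence which is both a.w.p. and w.s.s.*

**Proof.** Theorem 1.2 shows that (i) implies (ii) and (iii). Each of these implies (iv): start from a sequence whose values converge to a point of $\mathrm{INF}_w(F)$. Theorem 5.2 shows that (iv) implies (i). □

**Remark 5.7.** The closest results we know which control the limiting value use a weaker notion of stationarity or an extra bound.

The fuzzy Fermat rule of Zheng and Ng [17] keeps the value near a given efficient value, but uses a functional which is only close to $C^+$. For maps from $\mathbb R^n$ to $\mathbb R^m$, Kim, Pham and Tuyen [13] and Kim, Mordukhovich, Pham and Tuyen [12] obtain asymptotically critical sequences whose values converge to a Pareto value. Their multipliers may have either sign. The passage to nonnegative multipliers in [12, Remark 3.1] is made for an image with a bounded section.

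In Theorem 1.2 and Corollary 4.4 the multipliers belong to $\Lambda$, and no lower bound on $F$ is assumed. Theorem 5.2 shows that the sign of the multipliers is a real obstruction as soon as there are three criteria.
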